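# Exact Divergence Rates of Kernel Density Estimators for Scalar Autoregressions Simulated with Common Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A kernel density estimator is computed from one simulated path of a parametric Markov chain, with the same shocks used at every parameter value. We determine the size of its largest error over a compact parameter set. The chain is a scalar autoregression with a bounded, smooth, nondegenerate regression function and additive shocks with a positive density. The kernel $K$ is a compactly supported Lipschitz density, $h\to0$ and $nh^2\ge1$. If the largest Lyapunov exponent $\lambda^*$ over the parameter set is positive, the error is asymptotic to $\lambda^*\max K/(h\log(1/h))$. With negative exponents, an explicit stretching condition gives an error $h^{\theta^*-1+o_P(1)}$, where $\theta^*<1$ is the smallest positive root of the moment Lyapunov functions. The opposite strict inequality gives the usual i.i.d. bound. In both divergent cases, the global maximizer of the simulated marginal likelihood of a fixed generic sample approaches a set that does not depend on the data.

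**Keywords:** Kernel estimation; uniform convergence; common random numbers; Lyapunov exponent; simulated likelihood.

**JEL Classification:** C14, C15, C22.

## 1 Motivation and Main Results

Kristensen (2008) extends the uniform rates of Hansen (2008) to data that depend on a parameter, with simulated likelihood as a leading motivation. He also treats a Markov chain started away from its stationary distribution, but that chain has no parameter. Putting the two together gives the estimator used when a long simulated path is smoothed by a kernel (Altissimo and Mele, 2009; Creel and Kristensen, 2012). His theorem then requires bounded moments of the derivative of the path with respect to the parameter. This can fail even for a chain that satisfies his strong Doeblin condition. We ask how large the uniform error is when it does.

Earlier work gives sufficient conditions for convergence. Escanciano (2020) and Matsuoka and Torrent (2026) control the dependence on the parameter by entropy or Lipschitz conditions. The simulation literature assumes contraction or monotonicity (Duffie and Singleton, 1993; Santos, 2003; Forneron, 2023). Irregular behaviour outside such conditions has also been observed: Wood (2010) displays erratic likelihood surfaces for chaotic models, and Gorodetski and Kleptsyn (2021) find exceptional parameter values in random matrix products. Maximal frequencies of visits to a fixed set are studied by Jenkinson (2005) and Carvalho et al. (2018). We know of no earlier result on the rate at which a simulated kernel estimator diverges. We find the rate in two regimes, and the exact constant in one of them.

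The main results are stated in this section. Section 2 applies them to simulated maximum likelihood and to a model in which everything can be computed. Section 3 contains the proofs.

For $\gamma\in\Gamma\subset\mathbb R^k$ and a fixed $x_0\in\mathbb R$, let

$$X_0(\gamma)=x_0,\qquad X_i(\gamma)=g_\gamma(X_{i-1}(\gamma))+\varepsilon_i,\qquad \hat f(x;\gamma)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{X_i(\gamma)-x}{h}\Big).$$

Write $g'_\gamma(y)$ for the derivative in $y$, $\dot g_\gamma(y)$ for the gradient in $\gamma$, and $\varepsilon$ for a generic shock. We impose:

**A.1** The shocks are i.i.d. with a bounded, continuous, strictly positive density $p$, and $E|\varepsilon|^s<\infty$ for some $s>0$.

**A.2** $\Gamma$ is compact and convex, $|g_\gamma(y)|\le B$, and $g'_\gamma(y)$ and $\dot g_\gamma(y)$ exist and are bounded and Lipschitz in $(y,\gamma)$.

**A.3** For each $\gamma$, the distances between distinct zeros of $g'_\gamma$ are bounded away from zero, and $\sup_{|z|\le B}E|g'_\gamma(z+\varepsilon)|^{-s}<\infty$ for some $s=s(\gamma)>0$.

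**A.4** For each $\gamma$ there is a unit vector $v$, with $\gamma+\zeta v\in\Gamma$ for small $\zeta>0$, such that $v^\top\dot g_\gamma$ is not a constant multiple of $1-g'_\gamma$.

**A.5** $K$ is a Lipschitz probability density vanishing outside $[-1,1]$, with $\bar K=\max K$. The bandwidth satisfies $h\to0$ and $nh^2\ge1$.

Assumption (A.3) holds, for example, if the shocks are Gaussian and $g_\gamma$ is real analytic, periodic and non-constant. Assumption (A.4) excludes a parameter that has no effect or that only shifts the origin of the state space.

Under (A.1)-(A.2) the chain is uniformly ergodic, uniformly in $\gamma$, with a bounded stationary density $f(x;\gamma)$. Put $f_h(x;\gamma)=\int K(u)f(x+hu;\gamma)\,du$. For distinct points $x_1,\dots,x_N$ we study

$$\Delta_n=\sup_{\gamma\in\Gamma}\sup_{x\in\mathbb R}|\hat f(x;\gamma)-f_h(x;\gamma)|,\qquad \Xi_n=\sup_{\gamma\in\Gamma}\min_{j\le N}\hat f(x_j;\gamma).$$

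The results involve the Lyapunov exponent and the moment Lyapunov function,

$$\lambda(\gamma)=\int\log|g'_\gamma(y)|\,f(y;\gamma)\,dy,\qquad \Lambda(q;\gamma)=\lim_{m\to\infty}\frac1m\log E\prod_{i=1}^m|g'_\gamma(X_i(\gamma))|^q .$$

Define

$$\theta(\gamma)=\inf\{q\in(0,1]:\Lambda(q;\gamma)>0\},\qquad \inf\emptyset=1.$$

Thus $\theta(\gamma)=0$ if $\lambda(\gamma)\ge0$. Otherwise $\theta(\gamma)$ is the positive root of $\Lambda(\cdot;\gamma)$, truncated at one. Lemma 7 shows that $\lambda$ attains its maximum on $\Gamma$ and that $\theta$ attains its minimum. Finally, with $|J|$ the length of an interval $J$, let

$$\omega(\ell;\gamma)=\inf_y|g_\gamma([y,y+\ell])|,\qquad \kappa(\gamma)=\sup_{\ell>0}\frac{\omega(\ell;\gamma)}{\ell}.$$

So $\kappa(\gamma)>1$ means that intervals of some length are stretched wherever they are placed.

**Theorem 1** *Assume (A.1)-(A.3) and (A.5). If $\lambda(\gamma)<0$ and $\kappa(\gamma)<1$ for all $\gamma\in\Gamma$, then $\Delta_n=O_P\big(\sqrt{\log n/(nh)}\big)$.*

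The next two theorems are the main results.

**Theorem 2** *Assume (A.1)-(A.5). Let $\gamma^*$ maximize $\lambda$, and suppose that $\lambda^*=\lambda(\gamma^*)>0$ and $g'_{\gamma^*}(x_j)\neq0$ for $j\le N$. Then, in probability,*

$$h\log(1/h)\,\Delta_n\to\bar K\lambda^*,\qquad h\log(1/h)\,\Xi_n\to\bar K\lambda^*/N .$$

**Theorem 3** *Assume (A.1)-(A.5). Let $\gamma^*$ minimize $\theta$, and suppose that $\kappa(\gamma^*)>1$ and $g'_{\gamma^*}(x_j)\ne0$ for $j\le N$. Then $\theta^*=\theta(\gamma^*)<1$, and*

$$\Delta_n=h^{\theta^*-1+o_P(1)},\qquad \Xi_n=h^{\theta^*-1+o_P(1)}.$$

The idea is as follows. An interval of parameters generates an interval of states. By discarding parameters we can force the path into a window of width $h$, but the surviving states then span only that window. If $\lambda>0$, they spread out again in about $\log(1/h)/\lambda$ steps, and the operation can be repeated. If $\lambda<0$, they spread out only with probability about $h^\theta$. The stretching condition lets us wait for such occasions.

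Steering an orbit in logarithmic time goes back to Shinbrot et al. (1990). The martingales that we build from $\Lambda$ follow Baxendale and Stroock (1988) and Goverse et al. (2025). The first step in the proof of Theorem 1 is a synchronization argument of the kind in Newman (2018).

**Remark 4**

1. The condition $\kappa>1$ is open in $\gamma$. Applying Theorem 3 to a small neighbourhood shows that $\Delta_n\to\infty$ in probability whenever $\kappa>1$ at some point. We do not settle the boundary cases in which $\lambda\le0$ and $\kappa\le1$ everywhere, with an equality somewhere. Nor do we treat multivariate states.

2. The limits do not involve $k$ or $x_0$, but they do concern the supremum over all of $\Gamma$. On a non-random grid of polynomially many parameter values, the last step in the proof of Theorem 1 gives the i.i.d. bound without any condition on $\lambda$ or $\kappa$.

3. Restarting also restores that bound. Simulate $n$ independent paths of length $m=\lceil C\log n\rceil$, with $C$ large, and keep their terminal values. These are i.i.d. and have Lipschitz constants in $\gamma$ that are polynomial in $n$, so the same step applies. The initialization bias is geometrically small in $m$.

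## 2 Two Examples

The first example is simulated maximum likelihood. Given distinct observations $x_1,\dots,x_N$, let $\hat\gamma_n$ be a global maximizer of

$$\hat L_n(\gamma)=\prod_{j=1}^N\hat f(x_j;\gamma).$$

With the sample held fixed, one hopes that more simulations bring $\hat\gamma_n$ closer to the exact marginal likelihood estimator. In the divergent regimes the data are instead forgotten.

**Theorem 5** *(i) Under the conditions of Theorem 2, in probability,*

$$\{h\log(1/h)\}^N\hat L_n(\hat\gamma_n)\to(\bar K\lambda^*/N)^N,\qquad \operatorname{dist}(\hat\gamma_n,\operatorname*{arg\,max}_\Gamma\lambda)\to0 .$$

*(ii) Under the conditions of Theorem 3, $\operatorname{dist}(\hat\gamma_n,\operatorname*{arg\,min}_\Gamma\theta)\to0$ in probability.*

The restriction on the $x_j$ holds almost surely if the sample has a density.

The second example is

$$X_i(\gamma)=\gamma\sin^4X_{i-1}(\gamma)+\varepsilon_i,\qquad \Gamma=[a,b],\quad 0<a<b, \tag{1}$$

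where $\varepsilon_i$ is the sum of a $U[0,\pi]$ variable and an independent standard logistic variable. For each fixed $\gamma$ this chain is very well behaved. It satisfies the strong Doeblin condition in one step, it is 1-dependent, and it is stationary from $i=2$ onwards. Let

$$\gamma_c=\min_{0<u\le\pi/2}\frac{2u}{\sin^4u}\approx2.969 .$$

**Theorem 6** *Consider (1) under (A.5).*

*(i) If $b<\gamma_c$, then $\Delta_n=O_P(\sqrt{\log n/(nh)})$.*

*(ii) If $\gamma_c<b\le4$, then $\Delta_n=h^{\theta^*-1+o_P(1)}$. Here $\theta^*=0$ for $b=4$, and otherwise $\theta^*$ is the root in $(0,1)$ of*

$$(4b)^q\,\mathrm{Beta}\Big(\frac{3q+1}2,\frac{q+1}2\Big)=\pi .$$

*(iii) If $b>4$, then $h\log(1/h)\Delta_n\to\bar K\log(b/4)$ in probability.*

*In (ii) and (iii), $\hat\gamma_n\to b$ in probability for every sample of distinct points that are not multiples of $\pi/2$.*

In this model $\sup_iE\dot X_i(\gamma)^2$ is finite only for $\gamma<\sqrt{8/5}\approx1.265$. Part (i) therefore reaches well beyond the moment condition in Kristensen (2008).

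## 3 Proofs and Lemmas

Constants $c,C>0$ do not depend on $n$ and may change from line to line. We write w.p.a.1 for "with probability approaching one". Let $L\ge1$ bound $g'$, $\dot g$ and their Lipschitz constants. Put $\mathbb I=[-B,B]$ and $Z_t(\gamma)=g_\gamma(X_{t-1}(\gamma))$, so that

$$X_t=Z_t+\varepsilon_t,\qquad Z_{t+1}=g_\gamma(Z_t+\varepsilon_t)\in\mathbb I .$$

Let $E_t$ and $P_t$ denote conditioning on $\varepsilon_1,\dots,\varepsilon_{t-1}$, which determine $Z_t$. For fixed $\gamma$, define

$$Q_q\chi(z)=E\big[|g'_\gamma(z+\varepsilon)|^q\,\chi(g_\gamma(z+\varepsilon))\big],\qquad z\in\mathbb I .$$

When a point $\gamma_0$ has been fixed we write $g_0=g_{\gamma_0}$. Four elementary facts are used repeatedly.

**(F1)** For $z\in\mathbb I$ and an interval $A$, $P(z+\varepsilon\in A)\le C|A|$. The probability is at least $c|A|$ if $A$ lies in a fixed bounded set.

**(F2)** By (F1), $Z_t$ satisfies a Doeblin minorization uniformly in $\gamma$. With $\Pi$ its stationary law, $\|Q_0^j\chi-\Pi\chi\|_\infty\le Ce^{-cj}\|\chi\|_\infty$ (Meyn and Tweedie, 1993, Chapter 16). Hence $w=\sum_{j\ge0}(Q_0^j\chi-\Pi\chi)$ solves $w-Q_0w=\chi-\Pi\chi$, satisfies $\|w\|_\infty\le C\|\chi\|_\infty$, and is continuous if $\chi$ is. Also $f(y;\gamma)=\int p(y-z)\,\Pi(dz)\le\|p\|_\infty$.

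**(F3)** Let $G\subset\Gamma$ be compact, convex and within distance $\zeta$ of $\gamma$. Then the endpoints of the interval $Z_{t+1}(G)$ are within $L\zeta$ of those of $g_\gamma(Z_t(G)+\varepsilon_t)$. If $G$ is a segment and $X_t(G)$ contains a compact interval $H$, then $X_t(G')=H$ for some subsegment $G'$. We take the first minimal one.

**(F4)** By (A.1), $\max_{i\le n}\sup_\gamma|X_i(\gamma)|\le n^C$ w.p.a.1.

**Lemma 7** *Assume (A.1)-(A.3) and fix $\gamma$.*

*(i) For $0<q\le1$ there is a continuous $\phi_q>0$ on $\mathbb I$ with $Q_q\phi_q=e^{\Lambda(q)}\phi_q$.*

*(ii) There is a continuous $u$ with $Q_qe^{qu}=e^{qu}\exp(q\lambda+O(q^2))$, uniformly on $\mathbb I$, as $q\to0$ from either side. In particular $\Lambda(q)=q\lambda+O(q^2)$.*

*(iii) $\Lambda<0$ on $(0,\theta)$ and $\Lambda>0$ on $(\theta,1]$, and $\theta>0$ if and only if $\lambda<0$. As functions of $\gamma$, $\lambda$ is upper and $\theta$ is lower semicontinuous.*

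**Proof.** (i) Translation is continuous in $L^1$, so $Q_q$ is compact on $C(\mathbb I)$ by the Arzelà-Ascoli theorem. It preserves nonnegativity, and its spectral radius is positive because $Q_q1\ge c$. For an operator with these three properties, the spectral radius is an eigenvalue with a nonnegative eigenfunction $\phi_q$ (Krein and Rutman, 1948). Since $p>0$, the function $Q_q\phi_q$ vanishes everywhere or nowhere, so $\phi_q>0$. The identity $E\prod_{i\le m}|g'_\gamma(X_i)|^q=Q_q^m1(Z_1)$ shows that the eigenvalue is $e^{\Lambda(q)}$.

(ii) Let $\psi(z)=E\log|g'_\gamma(z+\varepsilon)|$, so that $\Pi\psi=\lambda$. By (A.3) and the Cauchy-Schwarz inequality,

$$|\psi(z)-\psi(z')|\le C\|p(\cdot-z)-p(\cdot-z')\|_1^{1/2}.$$

Thus (F2) gives a continuous $u$ with $u-Q_0u=\psi-\lambda$. The variable

$$\log|g'_\gamma(z+\varepsilon)|+u(g_\gamma(z+\varepsilon))-u(z)$$

has mean $\lambda$ and, by (A.3), an exponential moment bounded uniformly in $z$. Expanding its moment generating function gives the claim.

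(iii) Boundedness of $g_\gamma$ implies $\inf|g'_\gamma|=0$. The positive variable $|g'_\gamma(z+\varepsilon)|^q\phi_q(g_\gamma(z+\varepsilon))$ is therefore not a.s. constant. Take logarithms in (i), apply Jensen's inequality and integrate with respect to $\Pi$. This gives $\Lambda(q)>q\lambda$. By Hölder's inequality $\Lambda$ is convex, and $\Lambda(0)=0$. Together with (ii), this proves the statements about signs.

For every $\eta>0$, the inequality $Q_q\phi_q\le e^{\Lambda(q)+\eta}\phi_q$ persists, with the same $\phi_q$, when $\gamma$ is slightly changed in $Q_q$. Hence $\Lambda(q;\cdot)$ is upper semicontinuous. So is $\lambda=\inf_q\Lambda(q)/q$. For $0\le a<1$, the set $\{\theta>a\}=\bigcup_{a<q<1}\{\Lambda(q;\cdot)<0\}$ is open. ■

The next lemma describes how short intervals evolve. Write $z_J$ for the midpoint of $J$.

**Lemma 8** *Assume (A.1)-(A.3), and let $\Lambda,\lambda,\phi_q,u$ belong to a fixed $\gamma_0$. Let $J\subset\mathbb I$ be a compact interval. Let $J'\subset\mathbb I$ be a random interval with endpoints within $L\zeta$ of those of $g_\gamma(J+\varepsilon)$.*

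*(i) Put $W(J)=|J|^q\phi_q(z_J)$. For $q\in(0,1]$ and $\eta>0$ there is $\delta>0$ such that, if $|J|$, $\zeta$ and $\|\gamma-\gamma_0\|$ are at most $\delta$,*

$$e^{\Lambda(q)-\eta}W(J)-C\zeta^q\le EW(J')\le e^{\Lambda(q)+\eta}W(J)+C\zeta^q .$$

*(ii) Let $\gamma=\gamma_0$ and $0<\lambda'<\lambda$. There are $q,\delta,M_0>0$ such that, for $0<\zeta\le\delta$, the function $V(J)=(|J|+2L\zeta)^{-q}e^{-qu(z_J)}$ satisfies*

$$EV(J')\le e^{-q\lambda'}V(J)\ \text{ if }M_0\zeta\le|J|\le\delta,\qquad EV(J')\le C\ \text{ if }|J|>\delta .$$

**Proof.** For any interval $I$, $|g_\gamma(I)|/|I|$ lies between the minimum and the maximum of $|g'_\gamma|$ on $I$. Hence

$$\big||J'|-|g_0'(z_J+\varepsilon)|\,|J|\big|\le2L\delta|J|+2L\zeta,\qquad |z_{J'}-g_0(z_J+\varepsilon)|\le3L\delta. \tag{2}$$

Part (i) follows from Lemma 7(i), the inequality $|a^q-b^q|\le|a-b|^q$, and uniform continuity of $\phi_q$.

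For (ii), put $R=|g_0(J+\varepsilon)|/|J|$. If $|J|\le\delta$ and $\delta$ is small, $J+\varepsilon$ contains at most one zero of $g_0'$. So $g_0$ is monotone on a subinterval of at least half the length. Jensen's inequality and (A.3) give

$$ER^{-s}\le\frac{2^{s+1}}{|J|}\int_JE|g_0'(z+\varepsilon)|^{-s}dz\le C. \tag{3}$$

Fix $\lambda''\in(\lambda',\lambda)$. By Lemma 7(ii), choose $q\le s/2$ with $Q_{-q}e^{-qu}\le e^{-q\lambda''}e^{-qu}$. As $\delta\to0$, the difference $R^{-q}-|g_0'(z_J+\varepsilon)|^{-q}$ tends to zero in probability, uniformly in $J$. It is bounded in $L^2$, so it also tends to zero in $L^1$. Since

$$V(J')\le|J|^{-q}R^{-q}e^{-qu(z_{J'})},$$

the first claim follows from (2) on taking $\delta$ small and $M_0$ large. For the second, apply (3) to a subinterval of $J$ of length $\delta$. ■

Both upper bounds come from counting visits. For compact $F\subset\Gamma$ and fixed $N$, let

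$$\nu_F=\sup_{\gamma\in F}\ \sup_{x_1,\dots,x_N}\#\{i\le n:\min_j|X_i(\gamma)-x_j|\le h\}.$$

**Lemma 9** *Assume (A.1)-(A.3) and (A.5).*

*(i) If $b>\max(0,\max_F\lambda)$, then $\nu_F\le bn/\log(1/h)$ w.p.a.1.*

*(ii) If $0<q<\min_F\theta$, then $\nu_F=O_P(nh^q)$.*

**Proof.** By compactness it suffices to treat a small neighbourhood of each $\gamma_0\in F$. In case (i), fix $\max(0,\lambda(\gamma_0))<b_1<b_2<b$. By Lemma 7(ii), choose $q$ and $\eta$ with $\Lambda(q)+\eta\le\beta:=qb_1$. In case (ii), choose $\eta$ with $\beta:=\Lambda(q)+\eta<0$. Take $\delta$ from Lemma 8(i), and let the neighbourhood lie within distance $\delta$ of $\gamma_0$.

Cover the neighbourhood by polynomially many convex cells $G$ of diameter at most $\zeta=n^{-2/q}$. By (F4), it is enough to count visits to polynomially many sets $H$, each a union of $N$ intervals $[x-2h,x+2h]$ with $x\in h\mathbb Z$.

Fix $G$, $H$ and integers $r$ and $T\le n$. Let $A_i$ be the event that some path with parameter in $G$, started in $H$ at time $i$ and driven by $\varepsilon_{i+1},\varepsilon_{i+2},\dots$, visits $H$ at least $r$ times during $(i,i+T]$. In a window of $T$ consecutive times, the simulated path has at most $r$ visits at times $i$ for which $A_i$ fails. Otherwise the earliest of them would be followed by $r$ others. The number of visits is therefore at most $r(n/T+1)+\sum_{i\le n}1_{A_i}$.

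The $A_i$ are i.i.d. along each residue class modulo $T$. A binomial variable $S$ satisfies $P(S\ge2ES+t)\le e^{-t}$. So w.p.a.1, simultaneously for all $G$ and $H$, the number of visits is at most

$$r(n/T+1)+2nP(A_0)+CT\log n. \tag{4}$$

To bound $P(A_0)$, take one of the $N$ intervals, say $H^1$, and define

$$J_1=\{g_\gamma(y):y\in H^1,\gamma\in G\},\qquad J_{t+1}=\{g_\gamma(z+\varepsilon_t):z\in J_t,\gamma\in G\}.$$

Let $\tau$ be the first $t$ with $|J_t|>\delta$, and let $w_t=E[W(J_t)1\{t\le\tau\}]$. Then $w_1\le Ch^q$, and Lemma 8(i) gives $w_{t+1}\le e^\beta w_t+C\zeta^q$. Also $P(\tau=t)\le Cw_t$.

A visit at time $t$ requires $J_t+\varepsilon_t$ to meet $H$, which has conditional probability at most $C(|J_t|+h)$. The probability of such a meeting with $t<\tau$ and $|J_t|>h$ is thus at most $Cw_t$. The probability of $r$ meetings at times $t\le T$ with $|J_t|\le h$ is at most $(CTh)^r$. Hence

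$$P(A_0)\le C\sum_{t\le T}w_t+(CTh)^r .$$

In case (i), take $r=1$ and $T=\lceil\log(1/h)/b_2\rceil$. Then $w_t\le Ce^{\beta t}h^q$, so $P(A_0)\le CTh^{q(1-b_1/b_2)}$. Expression (4) is at most $(b_2+o(1))n/\log(1/h)$.

In case (ii), take $r=\lceil q/(1-q)\rceil$ and $T=\lceil h^{-q}\rceil$. Then $w_t\le C(e^{\beta t}h^q+n^{-2})$, so $P(A_0)\le Ch^q$. Since $nh^{2q}\ge n^{1-q}$, expression (4) is $O(nh^q)$. ■

The last lemma shows that a change in the parameter eventually separates the states. With $v$ from (A.4) at $\gamma_0$, put $\gamma_\zeta=\gamma_0+\zeta v$.

**Lemma 10** *Assume (A.1), (A.2), (A.4) and $\sup|g_0'|>1$. For each $M$ there are $m,c,\zeta_0>0$ such that, for $0<\zeta\le\zeta_0$ and all $t$,*

$$P_t\Big(\max_{t\le t'\le t+m}|Z_{t'}(\gamma_\zeta)-Z_{t'}(\gamma_0)|\ge M\zeta\Big)\ge c .$$

**Proof.** Let $D_t=(Z_t(\gamma_\zeta)-Z_t(\gamma_0))/\zeta$. As long as $|D_t|\le M$,

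$$D_{t+1}=A_y(D_t)+O(\zeta),\qquad A_y(D)=g_0'(y)D+v^\top\dot g_0(y),\qquad y=X_t(\gamma_0).$$

Choose $y_1$ with $a=|g_0'(y_1)|>1$, and let $D^*$ be the fixed point of $A_{y_1}$. By (A.4), $A_{y_2}(D^*)\neq D^*$ for some $y_2$. There are therefore $r>0$ and neighbourhoods of $y_1$ and $y_2$ with the following properties, for small $\zeta$ and $|D_t|\le M$:

- If $|D_t-D^*|\le r$ and $y$ is near $y_2$, then $|D_{t+1}-D^*|\ge r$.
- If $|D_t-D^*|\ge r$ and $y$ is near $y_1$, then $|D_{t+1}-D^*|\ge\frac{1+a}2|D_t-D^*|$.

By (F1), each neighbourhood has conditional probability bounded below. A bounded number of these steps gives $|D|\ge M$. ■

**Proof of Theorem 1.** *Step 1: the state space collapses.* Fix $\gamma_0$, and let $J_1=\mathbb I$ and $J_{t+1}=g_0(J_t+\varepsilon_t)$. Choose $q$ with $\Lambda(q)<0$. By Lemma 8(i) with $\zeta=0$, there is $\beta>0$ such that $e^{\beta t}W(J_t)$ is a supermartingale while $|J_t|\le\delta$. So, for a small $\delta_1$, an interval of length at most $\delta_1$ shrinks to length zero with probability at least $1/2$.

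Since $\kappa(\gamma_0)<1$, each $\ell\in[\delta_1,2B]$ admits a $y$ with $|g_0([y,y+\ell])|<\frac{1+\kappa}2\ell$. By compactness, finitely many $y$ suffice, with a common tolerance. By (F1), the length is thus reduced by the factor $\frac{1+\kappa}2$ with probability bounded below. It follows that $P_t(\lim_{t'}|J_{t'}|=0)\ge c$ for all $t$. Lévy's zero-one law gives $|J_t|\to0$ a.s.

*Step 2: a small moment of the derivative.* Let $S_m(\gamma)$ be the supremum over $\mathbb I$ of the absolute derivative of the map $Z_1\mapsto Z_{m+1}$. Then

$$S_m(\gamma_0)\le\prod_{t\le m}\big(|g_0'(X_t(\gamma_0))|+L|J_t|\big).$$

Apply the ergodic theorem to $\log(|g_0'|+\eta)$ and let $\eta\to0$. This gives $\limsup m^{-1}\log S_m(\gamma_0)\le\lambda(\gamma_0)<0$ a.s. Since $S_m\le L^m$, Fatou's lemma yields an $m$ with $E\log S_m(\gamma_0)<0$.

For this $m$, $|S_m(\gamma)-S_m(\gamma_0)|\le C\|\gamma-\gamma_0\|$. On a neighbourhood $G$ of small radius $\rho$, $S_m$ is therefore dominated by $\bar S=S_m(\gamma_0)+C\rho$, where $E\log\bar S<0$. Hence $E\bar S^q<1$ for some small $q\le1$. The variables $D_j=\sup_G\|\dot Z_{jm+1}\|$ satisfy $D_{j+1}\le\bar S_jD_j+C$, where $\bar S_j$ is a copy of $\bar S$ independent of $D_j$. Thus $ED_j^q$ is bounded. Covering $\Gamma$ by finitely many neighbourhoods, we obtain for some $q\in(0,1]$

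$$\sup_iE\sup_{\gamma\in\Gamma}\|\dot X_i(\gamma)\|^q<\infty. \tag{5}$$

*Step 3: reduction to a grid.* By (5), $\hat f$ is Lipschitz in $(x,\gamma)$ with constant $n^C$ w.p.a.1. Since $f_h=\lim_iE[h^{-1}K((X_i-x)/h)]$, (5) also shows that $f_h$ is $q$-Hölder with constant $n^C$. For $|x|>n^C$ with $C$ large, (F4) and (A.1) give $\hat f=0$ w.p.a.1 and $f_h\le1/n$. It therefore suffices to consider polynomially many points $(x,\gamma)$.

*Step 4: concentration.* At one such point, let $\chi(z)=EK((z+\varepsilon-x)/h)$. Then $\|\chi\|_\infty\le Ch$ and $\Pi\chi=hf_h$. With $w$ from (F2), the variables

$$\xi_i=K\Big(\frac{X_i-x}h\Big)-hf_h+w(Z_{i+1})-w(Z_i)$$

are bounded martingale differences with conditional variances at most $Ch$. Their sum is $nh(\hat f-f_h)+O(h)$. The martingale Bernstein inequality of Freedman (1975) gives

$$P\Big(\Big|\sum_{i\le n}\xi_i\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{C(nh+t)}\Big).$$

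Take $t$ to be a large multiple of $\sqrt{nh\log n}$ and sum over the grid. ■

**Proof of Theorem 2.** For small $h$ the windows around the $x_j$ are disjoint, so

$$\sum_{j\le N}\hat f(x_j;\gamma)\le\frac{\bar K\nu_F}{nh},\qquad\gamma\in F. \tag{6}$$

As $f_h$ is bounded, Lemma 9(i) gives both upper bounds. It remains to prove the lower bound for $\Xi_n$, since the case $N=1$ then gives the one for $\Delta_n$.

Put $\gamma_0=\gamma^*$. Fix $\lambda'\in(0,\lambda^*)$, $\eta\in(0,\bar K)$, and a nondegenerate compact interval $U\subset[-1,1]$ on which $K\ge\bar K-\eta$. The targets are $H_j=x_j+hU$. Take $q,\delta,M_0,V$ from Lemma 8(ii), with $\zeta=e^{-\sqrt n}$.

*Step 1: selection of parameters.* Fix $M>M_0$, and let $t_0$ be the first time at which $|Z_t([\gamma_0,\gamma_\zeta])|\ge M\zeta$. Since $\lambda^*>0$ implies $\sup|g_0'|>1$, Lemma 10 gives $t_0=O_P(1)$. Start with $G_{t_0}=[\gamma_0,\gamma_\zeta]$ and target $H_1$, and write $J_t=Z_t(G_t)$.

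Call $t\ge t_0$ *long* if $|J_t|>\delta$, and *short* otherwise. Call it a *hit* if it is long and $J_t+\varepsilon_t$ contains the current target $H_j$. At a hit, choose $G_{t+1}\subset G_t$ with $X_t(G_{t+1})=H_j$, and move cyclically to the next target. At other times put $G_{t+1}=G_t$.

By (F1), a long time is a hit with conditional probability at least $c$. After a hit, (F3) and $g_0'(x_j)\ne0$ give $|J_{t+1}|+2L\zeta\ge|g_0(H_j)|\ge ch$. Thus

$$V(J_{t+1})\le Ch^{-q}\quad\text{after a hit.} \tag{7}$$

*Step 2: the interval does not collapse.* Let $\sigma$ be the first $t\ge t_0$ with $|J_t|<M_0\zeta$. For $t_0\le t<\sigma$, Lemma 8(ii) and (7) give $E_tV(J_{t+1})\le V(J_t)+Ch^{-q}$. Also $V(J_{t_0})\le C(M\zeta)^{-q}$ and $V(J_\sigma)\ge c\zeta^{-q}$, with constants that do not depend on $M$. By optional stopping,

$$P(\sigma\le n)\le C\zeta^q\{(M\zeta)^{-q}+nh^{-q}\}=CM^{-q}+o(1). \tag{8}$$

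*Step 3: counting hits.* Let $n_S(t)$, $n_L(t)$ and $n_H(t)$ be the numbers of short times, long times and hits in $[t_0,t)$. Note that $V\ge c$. By Lemma 8(ii) and (7), for a large constant $C_1$,

$$V(J_t)\exp\{q\lambda'n_S(t)-C_1n_L(t)\}\,h^{qn_H(t)},\qquad t\ge t_0,$$

stopped at $\sigma$, is a nonnegative supermartingale. Its initial value is at most $C\zeta^{-q}$, so w.p.a.1 it never exceeds $\zeta^{-2q}$. Evaluate the counts at $t=n+1$. On $\{\sigma>n\}$ we get, w.p.a.1,

$$q\lambda'n_S-C_1n_L-qn_H\log(1/h)\le3q\sqrt n .$$

Now $n_S=n+1-t_0-n_L$. Chebyshev's inequality for the compensated hit indicators gives $n_H\ge cn_L-O_P(\sqrt n)$. Therefore, on $\{\sigma>n\}$,

$$n_H\{\log(1/h)+C\}\ge\lambda'n-O_P(\sqrt n).$$

The segments $G_t$ are nested, so every $\gamma\in G_{n+1}$ realizes all the hits. For such a $\gamma$ and each $j$,

$$\hat f(x_j;\gamma)\ge\frac{(\bar K-\eta)(n_H/N-1)}{nh}.$$

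Let $n\to\infty$, then $M\to\infty$ in (8), and finally $\lambda'\to\lambda^*$ and $\eta\to0$. ■

**Proof of Theorem 3.** The upper bounds follow from Lemma 9(ii) and (6) if $\theta^*>0$, and from $\hat f\le\bar K/h$ if $\theta^*=0$. For the rest, put $\gamma_0=\gamma^*$, $\omega=\omega(\cdot;\gamma_0)$ and $\Omega(\ell)=\sup_y|g_0([y,y+\ell])|$.

*Step 1: a length that persists and can be reached.* We claim that there are $\ell_0,a>0$ with

$$\omega(\ell_0)>\ell_0,\qquad\Omega(\ell)\ge(1+4a)\ell\quad\text{for }0<\ell\le\ell_0. \tag{9}$$

Since $\inf|g_0'|=0$, we have $\omega(\ell)\le L\ell^2$. Thus $\ell_1=\inf\{\ell:\omega(\ell)>\ell\}$ is positive. Fix $\ell_2$ with $\omega(\ell_2)>\ell_2$. For $\ell\le\ell_1$, write $\ell_2=j\ell+r$ with an integer $j\ge1$ and $0\le r<\ell$. Then

$$\omega(\ell_2)\le\omega(r)+j\Omega(\ell)\le r+j\Omega(\ell).$$

As $j\le\ell_2/\ell$, this gives $\Omega(\ell)\ge\ell\,\omega(\ell_2)/\ell_2$. Since $\Omega$ is nondecreasing, (9) holds for any $\ell_0$ sufficiently close to $\ell_1$ with $\omega(\ell_0)>\ell_0$.

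*Step 2: $\theta^*<1$.* Put $\mathcal M(J)=\int_J\phi_1$. By the change of variables formula,

$$\int_J|g_0'(z+\varepsilon)|\,\phi_1(g_0(z+\varepsilon))\,dz=\int\phi_1(y)\,\#\{z\in J:g_0(z+\varepsilon)=y\}\,dy .$$

The left side has mean $e^{\Lambda(1)}\mathcal M(J)$. The right side is at least $\mathcal M(g_0(J+\varepsilon))$.

A bounded monotone function has $\omega\equiv0$, so $g_0$ has a turning point. If $|J|\ge\ell_0$, then with probability at least $c$ the interval $J+\varepsilon$ contains a fixed neighbourhood of that point. A fixed interval of values $y$ is then counted twice. Hence

$$E\mathcal M(g_0(J+\varepsilon))\le e^{\Lambda(1)}\mathcal M(J)-c .$$

The image again has length at least $\ell_0$. If $\Lambda(1)\le0$, iteration from $J=\mathbb I$ would make $E\mathcal M$ negative. So $\Lambda(1)>0$. The inequality $\Lambda(1)\le\Lambda(q)+(1-q)\log L$ now gives $\theta^*<1$.

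*Step 3: wide segments.* Fix $q\in(\theta^*,1)$, so that $\Lambda(q)>0$. Choose $\eta$ with $2\beta:=\Lambda(q)-\eta>0$, and take $\delta$ from Lemma 8(i). Put $M=L/a$. Since $\kappa(\gamma_0)>1$ implies $\sup|g_0'|>1$, Lemma 10 applies and provides $\zeta_0$. Let $G_0=[\gamma_0,\gamma_\rho]$, where $\rho>0$ does not depend on $n$ and is so small that

$$\rho\le\min(\delta,\zeta_0),\qquad M\rho\le\min(\delta,\ell_0/2),\qquad2L\rho\le\omega(\ell_0)-\ell_0,$$

and $|g'_\gamma(x_j)|\ge c$ on $G_0$ for all $j$.

Call a segment $G\subset G_0$ *wide* at time $t$ if $|Z_t(G)|\ge\ell_0$. By (F3), a wide segment stays wide forever. There are also $m,c>0$ such that, for any $G\subset G_0$ known at time $t$,

$$|Z_t(G)|\ge M\rho\quad\Longrightarrow\quad P_t(G\text{ is wide at }t+m)\ge c. \tag{10}$$

Indeed, let $\ell=|Z_t(G)|\in[M\rho,\ell_0]$. By (9), compactness and (F1), we have $|g_0(Z_t(G)+\varepsilon_t)|\ge(1+3a)\ell$ with conditional probability bounded below. In that case $|Z_{t+1}(G)|\ge(1+3a)\ell-2L\rho\ge(1+a)\ell$. A bounded number of such steps proves (10).

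*Step 4: a short wide segment.* By Lemma 10 and (10), $G_0$ becomes wide at an a.s. finite time. From then on, proceed in blocks of $m$ steps. Bisect the current wide segment. One half has an image of length at least $\ell_0/2$. Adopt that half if it is wide at the end of the block, and otherwise keep the old segment. By (10), each block succeeds with conditional probability at least $c$. Since $h^2\ge1/n$, w.p.a.1 we hold at time $\lceil n/2\rceil$ a wide segment of length at most $h^2$.

*Step 5: hits.* Let $T=\lceil2\log(1/h)/\beta\rceil$, and divide the remaining time into blocks of $T+m+1$ steps. Use the targets $H_j=x_j+hU$ from the proof of Theorem 2, with $K\ge\bar K/2$ on $U$.

Suppose a block starts at time $t$ with a wide segment $G$ of length at most $h^2$. With conditional probability at least $c$, $X_t(G)$ contains the current target $H_j$. In that case choose $G'\subset G$ with $X_t(G')=H_j$, and put $I_r=Z_{t+1+r}(G')$. By (F3), $ch\le|I_0|\le Ch$.

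Let $\tau$ be the first $r$ with $|I_r|\notin[h^{3/2},\delta]$. Apply Lemma 8(i) with $\gamma\in G'$ and $\zeta=h^2$. For $r<\tau$ and small $h$,

$$E_{t+1+r}W(I_{r+1})\ge e^{2\beta}W(I_r)-Ch^{2q}\ge e^\beta W(I_r).$$

Optional stopping gives

$$ch^q\le E_{t+1}\big[e^{-\beta(\tau\wedge T)}W(I_{\tau\wedge T})\big]\le CP_{t+1}(\tau\le T,\ |I_\tau|>\delta)+Ch^{3q/2}+Ch^2 .$$

The probability on the right is therefore at least $ch^q$. Combining this with (10), we find that with conditional probability at least $ch^q$ the segment $G'$ exists and is wide at the end of the block. If so, adopt $G'$ and move to the next target. Otherwise keep $G$, which is still wide.

The number of successful blocks dominates a binomial variable with mean at least $cnh^q/\log(1/h)$, and this mean tends to infinity. Every $\gamma$ in the final segment realizes all the successes. Hence $\Xi_n\ge ch^{q-1}/\log(1/h)$ w.p.a.1. Let $q\downarrow\theta^*$. As $f_h$ is bounded and $\theta^*<1$, the lower bound for $\Delta_n$ follows too. ■

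**Proof of Theorem 5.** We have $\hat L_n(\hat\gamma_n)\ge\Xi_n^N$. By (6) and the inequality between arithmetic and geometric means,

$$\sup_F\hat L_n\le\Big(\frac{\bar K\nu_F}{Nnh}\Big)^N. \tag{11}$$

With $F=\Gamma$, Lemma 9(i) and Theorem 2 give the first limit in (i).

Now let $F$ consist of the points at distance at least $\eta>0$ from $\arg\max\lambda$, and suppose it is nonempty. By Lemma 7(iii), $\max_F\lambda<\lambda^*$. So (11), Lemma 9(i) and Theorem 2 imply that $\hat\gamma_n\notin F$ w.p.a.1.

For (ii), define $F$ in the same way from $\arg\min\theta$. Then $\min_F\theta>\theta^*$, and we use Lemma 9(ii) and Theorem 3. ■

**Proof of Theorem 6.** Given $\varepsilon_1,\dots,\varepsilon_{i-1}$, the variable $X_i$ is uniform modulo $\pi$. This gives 1-dependence, stationarity from $i=2$, and (A.3) with any $s<1/3$. The shock density satisfies $|p'|\le p$. The transition densities from any two states are therefore within a constant factor of each other, which gives the strong Doeblin condition. Assumptions (A.1) and (A.2) are immediate. An identity $\sin^4y=c\,(1-g'_\gamma(y))$ would force $c=0$ at $y=0$, so (A.4) holds.

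Since $g'_\gamma(y)=4\gamma\sin^3y\cos y$,

$$\lambda(\gamma)=\log(\gamma/4),\qquad e^{\Lambda(q;\gamma)}=\frac{(4\gamma)^q}\pi\,\mathrm{Beta}\Big(\frac{3q+1}2,\frac{q+1}2\Big).$$

Thus $b$ is the unique maximizer of $\lambda$. For $\pi/2<b\le4$ it is also the unique minimizer of $\theta$.

Centring an interval at zero shows that $\omega(\ell;\gamma)\le\gamma\sin^4(\ell/2)$ for $\ell\le\pi$. Equality holds for $\ell\in[\pi/2,\pi]$. Indeed, such an interval contains a zero or a peak of $g_\gamma$, together with a point at distance $\ell/2$ from it, and $1-\cos^4\ge\sin^4$. For $\ell\ge\pi$ we have $\omega=\gamma$. The minimum defining $\gamma_c$ is attained where $\tan u=4u$, at $u\approx1.393>\pi/4$. Hence $\kappa(\gamma)=\gamma/\gamma_c$. The claims now follow from Theorems 1-3 and 5.

Finally, $\dot X_{i+1}=g'_\gamma(X_i)\dot X_i+\sin^4X_i$, and $X_i$ modulo $\pi$ is independent of $\dot X_i$. So, for $i\ge1$,

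$$E\dot X_{i+1}^2=\frac{5\gamma^2}8E\dot X_i^2+\frac{35}{128},$$

which proves the statement following the theorem. ■

## References

Altissimo, F. and A. Mele (2009) Simulated Non-Parametric Estimation of Dynamic Models. *Review of Economic Studies* 76, 413-450.

Baxendale, P.H. and D.W. Stroock (1988) Large Deviations and Stochastic Flows of Diffeomorphisms. *Probability Theory and Related Fields* 80, 169-215.

Carvalho, M., F.B. Rodrigues and P. Varandas (2018) Quantitative Recurrence for Free Semigroup Actions. *Nonlinearity* 31, 864-886.

Creel, M. and D. Kristensen (2012) Estimation of Dynamic Latent Variable Models Using Simulated Nonparametric Moments. *Econometrics Journal* 15, 490-515.

Duffie, D. and K.J. Singleton (1993) Simulated Moments Estimation of Markov Models of Asset Prices. *Econometrica* 61, 929-952.

Escanciano, J.C. (2020) Uniform Rates for Kernel Estimators of Weakly Dependent Data. arXiv:2005.09951.

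Forneron, J.-J. (2023) A Sieve-SMM Estimator for Dynamic Models. *Econometrica* 91, 943-977.

Freedman, D.A. (1975) On Tail Probabilities for Martingales. *Annals of Probability* 3, 100-118.

Gorodetski, A. and V. Kleptsyn (2021) Parametric Furstenberg Theorem on Random Products of SL(2,ℝ) Matrices. *Advances in Mathematics* 378, 107522.

Goverse, V.P.H., A.J. Homburg and J.S.W. Lamb (2025) Intermittent Two-Point Dynamics at the Transition to Chaos for Random Circle Endomorphisms. arXiv:2503.08244.

Hansen, B.E. (2008) Uniform Convergence Rates for Kernel Estimation with Dependent Data. *Econometric Theory* 24, 726-748.

Jenkinson, O. (2005) Maximum Hitting Frequency and Fastest Mean Return Time. *Nonlinearity* 18, 2305-2321.

Krein, M.G. and M.A. Rutman (1948) Linear Operators Leaving Invariant a Cone in a Banach Space. *Uspekhi Matematicheskikh Nauk* 3, 3-95.

Kristensen, D. (2008) Uniform Convergence Rates of Kernel Estimators with Heterogenous, Dependent Data. CREATES Research Paper 2008-37. Published in *Econometric Theory* 25 (2009), 1433-1445.

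Matsuoka, D.H. and H.S. Torrent (2026) Uniform Convergence of Kernel Averages under Fixed Design with Heterogeneous Dependent Data. arXiv:2603.04681.

Meyn, S.P. and R.L. Tweedie (1993) *Markov Chains and Stochastic Stability*. New York: Springer-Verlag.

Newman, J. (2018) Necessary and Sufficient Conditions for Stable Synchronization in Random Dynamical Systems. *Ergodic Theory and Dynamical Systems* 38, 1857-1875.

Santos, M.S. (2003) Simulation-Based Estimation of Continuous Dynamic Models. Manuscript, Arizona State University.

Shinbrot, T., E. Ott, C. Grebogi and J.A. Yorke (1990) Using Chaos to Direct Trajectories to Targets. *Physical Review Letters* 65, 3215-3218.

Wood, S.N. (2010) Statistical Inference for Noisy Nonlinear Ecological Dynamic Systems. *Nature* 466, 1102-1104.
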